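# Critical Radii for Riemannian SAM: Full-Batch, Small-Step PCA on High-Dimensional Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of Riemannian sharpness-aware minimization (SAM) concerns stationary points. In this paper, we determine when it can be strengthened to optimality for the problem of finding a top eigenvector on the sphere in $\mathbb R^d$. We study full-batch Riemannian SAM without momentum, with a normalized ascent step of radius $\rho\le\pi/4$, descent steps that are small compared with $\rho$, and a uniformly random start. For fixed $\rho$ and $\gamma$, on *every* matrix with relative eigengap at least $\gamma$, the probability of ever approaching the top eigenvector is exponentially small in $d$. We then find the exact critical radii as $d\to\infty$. For the most favorable such matrices it is $\sqrt{4\log(1/\gamma)/(27\log d)}$. For spiked Gaussian Wigner matrices it is $\sqrt{3/8}/\log d$, at every fixed supercritical signal strength. In contrast, projected Euclidean SAM succeeds at a dimension-independent radius on covariance matrices whose mean eigenvalue is comparable to the largest.

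## 1 Introduction

Sharpness-aware minimization [2] evaluates each gradient after a short ascent step, with the aim of finding flat minima. Yun and Yang [1] extended it to Riemannian manifolds. They state a first-order convergence guarantee for the radius $\rho\asymp T^{-1/6}$, where $T$ is the number of iterations. This decays more slowly than the radius in the Euclidean analysis [3]. From an experiment on the two-dimensional sphere, they also predict that the advantage of Riemannian over Euclidean SAM grows with the dimension.

Several limitations of Euclidean SAM are known. A fixed radius leaves an error floor of order $\rho^2$ [4], and the iterates oscillate across minima [5, 6]. Closest to our work, Kim et al. [7] and Compagnoni et al. [8] show that a strict saddle can be locally attracting, because the ascent step can reverse the effect of negative curvature. That local mechanism is also the one at work here. Park et al. [9] construct non-stationary attractors at large radii. Moon et al. [10] show that SAM can favor minor features in diagonal networks, depending on the initialization.

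However, a local attractor need not capture a typical trajectory, and a ball of small radius has exponentially small volume on a high-dimensional sphere. These results therefore do not say which radii are safe from a random start. We answer this question for principal component analysis (PCA), a problem that Riemannian gradient descent solves from almost every start. To our knowledge, neither failure on all gapped instances nor a sharp dimension-dependent critical radius was previously known for SAM.

Our contributions, all for the full-batch algorithm with small steps and no momentum, are as follows:

- We bound the factor by which Riemannian SAM can ever amplify a small overlap with the top eigenvector. The factor depends only on the radius and the eigengap. A fixed radius $\rho\le\pi/4$ therefore fails on every gapped matrix in high dimension.
- We identify the critical radius, including its constant, for the most favorable spectrum and for spectra whose bulk has a power-law edge.
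- We show that projected Euclidean SAM can succeed where Riemannian SAM fails at the same radius. The high-dimensional advantage predicted in [1] thus does not hold in general.

## 2 Preliminaries

### 2.1 PCA on the Sphere

We consider
$$\min_{w\in\mathbb S^{d-1}}\ \mathcal L(w):=-\tfrac12 w^{\mathsf T}\Sigma w,$$
where $0\preceq\Sigma\preceq I$ has the simple top eigenvalue $1$. Any symmetric matrix with a simple top eigenvalue takes this form after a shift and a rescaling. For Riemannian SAM, these operations only rescale the learning rate.

Let $A=I-\Sigma$ have eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_d\le1$ and orthonormal eigenvectors $e_i$. We call $\lambda_2$ the relative eigengap. Put
$$m=w^{\mathsf T}Aw,\qquad \operatorname{grad}\mathcal L(w)=(A-mI)w,\qquad s=\|\operatorname{grad}\mathcal L(w)\|,\qquad x=|\langle w,e_1\rangle|.$$
The suboptimality of $w$ is $m/2$, and we call $x$ its *overlap*. The Riemannian Hessian is the compression of $A-mI$ to $w^\perp$. Hence the assumptions of [1] hold with smoothness constants $1$ and zero variance.

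### 2.2 Success and Failure

**Definition 1** (Outcome of a run). *Let $\lambda_2\ge\gamma$. A run with radius $\rho\le\pi/4$ **fails** if $x_t\le\rho/2$ for all $t\ge0$. It **succeeds** if $1-x_t^2\le4\rho^2/\gamma$ for all large $t$.*

We speak of success only when $\rho\to0$. Every iterate of a failing run has suboptimality at least $\gamma/3$. Its Hessian also has an eigenvalue below $-\gamma/2$, as one sees by testing on the tangent projection of $e_1$.

## 3 Riemannian SAM on the Sphere

We use Algorithm 1 of [1] with the exponential map, parallel transport $P$, full-batch gradients, and gradient descent as the base optimizer.

---
**Algorithm 1** Full-batch Riemannian SAM

**Input:** radius $\rho$, learning rates $\alpha_t>0$, start $w_0$. For $t=0,1,\dots$:

1. $u_t\leftarrow\operatorname{grad}\mathcal L(w_t)/\|\operatorname{grad}\mathcal L(w_t)\|$
2. $w_t^{adv}\leftarrow\exp_{w_t}(\rho u_t)$
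3. $G_t\leftarrow P_{w_t^{adv}}^{w_t}\operatorname{grad}\mathcal L(w_t^{adv})$
4. $w_{t+1}\leftarrow\exp_{w_t}(-\alpha_tG_t)$

---

**Remarks on Algorithm 1.** If the gradient vanishes, the iterate stays where it is. We write $\bar\alpha=\sup_t\alpha_t$. The normalization in line 1 matters for our results. It is part of the algorithm stated in [1], although the appendix there analyzes an unnormalized step. We use no theorem from [1].

**Why the radius matters.** Informally, $\log x$ grows at the rate $m-\rho m^2/s$ per unit of learning rate. The overlap therefore grows only while $s\gtrsim\rho m$. As the other coordinates settle, $s$ shrinks and the growth stops. A random start needs an amplification of about $\sqrt d$ before this happens.

### 3.1 Comparison: Projected Euclidean SAM

Projected Euclidean SAM uses the ambient gradient $\nabla\mathcal L(w)=-\Sigma w$ and then normalizes:
$$w_{t+1}\propto w_t-\alpha_t\nabla\mathcal L\Big(w_t+\rho\frac{\nabla\mathcal L(w_t)}{\|\nabla\mathcal L(w_t)\|}\Big).$$
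The normal component of the ambient gradient keeps the denominator large, so the growth does not stop.

**Proposition 1** (Euclidean SAM). *If $\lambda_2\ge\gamma$, $\bar\alpha\le1$, $x_0>0$ and $w_0^{\mathsf T}\Sigma w_0\ge4\rho$, then projected Euclidean SAM satisfies*
$$\sqrt{1-x_t^2}\le x_0^{-1}\exp\Big(-\frac\gamma4\sum_{j<t}\alpha_j\Big).$$

For a uniform start, $w_0^{\mathsf T}\Sigma w_0-\operatorname{tr}(\Sigma)/d\to0$ in probability. The admissible radius is thus independent of $d$ whenever $\operatorname{tr}(\Sigma)/d$ is bounded below.

## 4 Critical Radius Analysis

In this section, the matrix, the radius and the learning rates may depend on $d$. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$. We use the following conditions.

**(C-1)** (Eigengap) $\lambda_2\ge\gamma$ for a fixed $\gamma\in(0,1)$.

**(C-2)** (Random start) $w_0$ is uniform on the sphere and independent of $A$.

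**(C-3)** (Small steps) $0<\rho\le\pi/4$, $\sum_t\alpha_t=\infty$, and $\bar\alpha/\rho\to0$.

**(C-4)** (Power-law edge) There are constants $k,c_0,\epsilon_0>0$ and a probability measure $\nu$ on $[0,1]$ with $\nu([0,z])\sim c_0z^k$ as $z\downarrow0$. The empirical distribution function of $(\lambda_i-\lambda_2)_{i\ge2}$ is uniformly within $d^{-\epsilon_0}$ of that of $\nu$.

Our first theorem is non-asymptotic and has no time horizon.

**Theorem 1** (Bounded amplification). *Assume (C-1), $0<\rho\le\pi/4$ and $\bar\alpha\le10^{-3}\gamma^{3/2}\rho$. Let $K=1/(2\gamma\sin^2\rho)$. If $e^Kx_0\le\frac12\sin\rho$, then*
$$\sup_{t\ge0}x_t\le\max\{e^Kx_0,\ 4\bar\alpha\rho\}.$$
*Under (C-2), Algorithm 1 therefore fails with probability at least $1-2\exp(-d\,e^{-2K}\sin^2\rho/8)$.*

The radius must therefore shrink with the dimension. The next theorem determines how slowly it can shrink when the spectrum is chosen in the algorithm's favor.

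**Theorem 2** (Best-case critical radius). *Assume (C-2) and (C-3), and let $\kappa^*=\frac4{27}\log\frac1\gamma$.*

*(a) If $\liminf\rho^2\log d>\kappa^*$, then Algorithm 1 fails w.h.p. on every sequence of matrices satisfying (C-1).*

*(b) If $\rho^2\log d\to\kappa\in(0,\kappa^*)$, then it succeeds w.h.p. on some sequence of matrices satisfying (C-1).*

Spectra with a power-law edge require a smaller radius, which does not depend on the size of the gap.

**Theorem 3** (Critical radius at a power-law edge). *Assume (C-1) to (C-4). Algorithm 1 succeeds w.h.p. if $\limsup\rho\log d<\sqrt k/2$, and fails w.h.p. if $\liminf\rho\log d>\sqrt k/2$.*

The worst case is elementary.

**Proposition 2** (Worst case). *Assume (C-2) and (C-3). If $\rho\sqrt d\to0$, Algorithm 1 succeeds w.h.p. on every sequence satisfying (C-1). If $\rho\sqrt d\to\infty$, it fails w.h.p. for $A=\gamma(I-e_1e_1^{\mathsf T})$.*

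**Theoretical implications.** In the setting of Theorem 1 with fixed $\rho$ and $\gamma$, neither unlimited iterations nor polynomially many random restarts recover $e_1$. Failure is not a preference of the sharpness-aware loss. The largest suboptimality on the $\rho$-ball is at most $\rho^2/2$ around $e_1$, and at least $\gamma/3$ around any iterate of a failing run.

**On the proofs.** We track the squared eigen-coordinates as a probability measure, an idea that goes back to Akaike [11]. The main step is that
$$F=m\cos2\rho+s\sin2\rho$$
is a Lyapunov function whenever the gradient is not very small, and that its decrease pays for any growth of a small overlap. To first order in $\rho$, $F/2$ is the familiar gradient-norm-penalized loss [6]. A separate argument handles very small gradients, where the oscillations of [5] can occur. The constant $4/27$ is $\max_{z\ge0}z^2(1-z)$. We attain it with a spectrum that keeps $\rho m/s$ close to $2/3$ along the trajectory.

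## 5 Examples

### 5.1 Spiked Wigner Matrices

Let $W$ be a GOE matrix with limiting spectrum $[-2,2]$, let $v$ be a fixed unit vector, and fix $\beta>1$. We use two known facts:

- The top eigenvalue $\mu_1$ of $W+\beta vv^{\mathsf T}$ tends to $\beta+1/\beta$ [13].
- W.h.p., every eigenvalue of $W$ is within $d^{-1/2}$ of its semicircle quantile [14].

By interlacing, $A=(\mu_1I-W-\beta vv^{\mathsf T})/(\beta+5)$ then satisfies (C-1) and (C-4) w.h.p., with $k=3/2$. Theorem 3 gives the critical radius $\sqrt{3/8}/\log d$ for every such $\beta$.

Here $\operatorname{tr}(\Sigma)/d$ has a positive limit. At a small fixed radius and under (C-2) and (C-3), projected Euclidean SAM therefore converges to the top eigenvector w.h.p., while Riemannian SAM fails w.h.p.

### 5.2 The Schedule of Yun and Yang

With smoothness constant $1$, the schedule of [1] is $\alpha_t=T^{-1/2}$ and $\rho=T^{-1/6}$. Continued past time $T$, it satisfies (C-3) whenever $T=T(d)\to\infty$. Our results give the following lower bounds on $T$, for any fixed $\epsilon>0$.

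| Matrices | Critical radius | Failure w.h.p. when |
|---|---|---|
| Best case under (C-1) | $\sqrt{\kappa^*/\log d}$ | $T\le(1-\epsilon)(\log d/\kappa^*)^3$ |
| Spiked GOE | $\sqrt{3/8}/\log d$ | $T\le(1-\epsilon)(8/3)^3\log^6d$ |
| Worst case under (C-1) | order $d^{-1/2}$ | $T=o(d^3)$ |

With the same schedule and $\operatorname{tr}(\Sigma)/d$ bounded below, Proposition 1 shows that projected Euclidean SAM reaches overlap $1-o(1)$ w.h.p. once $T\ge5\gamma^{-2}\log^2d$.

## 6 Conclusion

In this study, we determined how fast the radius of Riemannian SAM must vanish with the dimension for the method to solve PCA from a random start. Our results are restricted to the sphere, full-batch gradients, and small descent steps without momentum. Mini-batch noise, larger steps and other base optimizers may change the thresholds, and we do not treat them.

# Supplementary Materials

## A Proof of Theorem 1

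Throughout this section we assume (C-1), $\rho\le\pi/4$ and $\bar\alpha\le10^{-3}\gamma^{3/2}\rho$. We drop the index $t$, mark the next iterate by $+$, and write $w(i)=\langle w,e_i\rangle$. Put
$$\sigma=\sin\rho,\qquad y=\sigma/s,\qquad H=A-mI.$$
If $s=0$, then $y=\infty$ and the iterate never moves again. One-step statements therefore assume $s>0$.

We have $Hw=su$ and $Hu=sw+hu+v$, where $h=u^{\mathsf T}Hu$ and $v\perp w,u$. From $\gamma(I-e_1e_1^{\mathsf T})\preceq A\preceq I$ and $|u(1)|=mx/s$, we get
$$\|H\|\le1,\quad m\ge\gamma(1-x^2),\quad mx\le s\le\sqrt{m(1-m)},\quad h\ge-m,\quad h^2+\|v\|^2\le1.\tag{1}$$
In particular all Riemannian gradients, and hence $G$, have norm at most $1/2$.

The descent step can be written as
$$w^+=\frac{w-\eta G}{N},\qquad N=\sqrt{1+\eta^2\|G\|^2},\qquad \eta=\frac{\tan(\alpha\|G\|)}{\|G\|}\in[\alpha,2\alpha],$$
with $\eta=\alpha$ if $G=0$. Set $\bar\eta=2\bar\alpha$ and $Y=16\gamma^{-3/2}/\sigma$. Since $\sigma\ge0.9\rho$, we have $17\bar\eta Y\le1$.

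**Lemma 1** (Spectral form of the update). *Let $a=s\cos2\rho+\frac12h\sin2\rho$. Then $G=au+\sigma v=q(A)w$, where*
$$q(\lambda)=(\lambda-m)\big[\cos2\rho+y\big(\lambda-m-(1-\cos\rho)h\big)\big]-\sigma s.\tag{2}$$
*Moreover, $\|G\|\le s+\sigma$ and $|q|\le2+2y$ on $[0,1]$.*

*Proof.* We have $w^{adv}=w\cos\rho+\sigma u$ and $Hw^{adv}=su\cos\rho+\sigma(sw+hu+v)$. The tangent projection of the latter vector at $w^{adv}$ is $au'+\sigma v$, where $u'=-\sigma w+u\cos\rho$. Parallel transport maps $u'$ to $u$ and fixes $v$. Substituting $v=Hu-sw-hu$ and $u=Hw/s$ gives (2). The bounds follow from (1). $\square$

Consequently, $w^+(i)=w(i)(1-\eta q(\lambda_i))/N$ and $x^+=x|1+\eta r|/N$, where
$$r:=-q(0)=m\cos2\rho-ym\big(m+(1-\cos\rho)h\big)+\sigma s\ \le\ m\cos2\rho-ym^2\cos\rho+\sigma s.\tag{3}$$
Since $|r|x=|G(1)|$, we also have
$$r\le0\quad\Longrightarrow\quad x^+\le\max\{x,\ \eta(s+\sigma)\}.\tag{4}$$

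**Lemma 2** (Descent inequality). *We have $0\le F\le1$ and*
$$F^+\le F-\eta\,(2\cos\rho-2\eta-\eta y)\,\|G\|^2.$$
*Moreover, $1/y^+\le2/y+\eta$. If $\eta y\le1$, then $y^+\ge y-\eta/2$.*

*Proof.* First, $0\le F\le\sqrt{m^2+s^2}=\|Aw\|\le1$. Next, $m^+-m=(-2\eta sa+\eta^2G^{\mathsf T}HG)/N^2$ and $|2sa|\le1/2$. Hence
$$|m^+-m+2\eta sa|\le2\eta^2\|G\|^2.\tag{5}$$
Since $s^+=\min_c\|(A-cI)w^+\|$ and $\sqrt{s^2+z}\le s+z/(2s)$,
$$s^+\le\|su-\eta HG\|\le s-\eta\big(ah+\sigma\|v\|^2\big)+\frac{\eta^2\|G\|^2}{2s}.\tag{6}$$
Combine (5) and (6) with the weights $\cos2\rho$ and $\sin2\rho$. The first-order terms sum to
$$-2\eta a^2-2\eta\sigma^2\|v\|^2\cos\rho\le-2\eta\|G\|^2\cos\rho.$$
The remaining terms are at most $\eta^2(2+y)\|G\|^2$. This proves the descent inequality.

The first inequality in (6) gives $s^+\le s+\eta(s+\sigma)$, and hence the bound on $1/y^+$.

Finally, $h=(a-s\cos2\rho)/(\sigma\cos\rho)$ implies $ah+\sigma\|v\|^2\ge(\|G\|^2-s\|G\|)/\sigma$. If $\eta y\le1$, then (6) gives
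$$s^+\le s+\frac\eta\sigma\Big(s\|G\|-\frac{\|G\|^2}2\Big)\le s\Big(1+\frac\eta{2y}\Big).$$
Thus $y^+\ge y-\eta/2$. $\square$

**Lemma 3** (Cost of growth). *If $ym\ge1$, then $r\le0$. If $x\le\sigma/2$, then $r\le Ka^2$.*

*Proof.* If $ym\ge1$, then $s\le\sigma m$, and (3) gives $r\le m(\cos^2\rho-\cos\rho)\le0$.

For the second claim we may therefore assume $m/s<1/\sigma$. Then $|u(1)|\le1/2$, so $w(1)^2+u(1)^2\le1/2$. The compression of $A$ to the span of $w$ and $u$,
$$B=\begin{pmatrix}m&s\\s&m+h\end{pmatrix},$$
thus has both eigenvalues at least $\gamma/2$. The larger one is at least $m$, so $\det B\ge\gamma m/2$. Rearranging (3) gives
$$r=\frac{ma}s-y\det B\le\frac ms\Big(a-\frac{\gamma\sigma}2\Big)\le\frac ms\cdot\frac{a^2}{2\gamma\sigma}\le Ka^2.\qquad\square$$

Call a step *regular* if $\bar\eta y\le1/8$. Every step with $y\le Y$ is regular. At a regular step, $\eta|q|\le1/2$ on $[0,1]$, and Lemmas 2 and 3 give
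$$F^+\le F-\eta\|G\|^2,\qquad x^+\le xe^{\eta r},\qquad x^+e^{KF^+}\le xe^{KF}\ \text{ if }x\le\sigma/2.\tag{7}$$
Irregular steps may increase $F$. The next lemma shows that this cannot lead to an escape.

**Lemma 4** (Trap). *If $y_\tau\ge Y$ and $x_\tau\le\sigma/2$, then $x_t\le x_*:=\max\{x_\tau,2\bar\eta\sigma\}\le\sigma/2$ for all $t\ge\tau$.*

*Proof.* Suppose that $x\le\sigma/2$ and $y\ge Y/2$. Then $m\ge7\gamma/8$ and $ym\ge7$. By (3),
$$r\le ym^2\Big(\frac17-\frac1{\sqrt2}+\frac1{98}\Big)\le-\frac{ym^2}2\le-\frac{\gamma^2Y}6.\tag{8}$$

Consider an irregular step with $x\le x_*$. It has $y\ge Y$, so (4) and (8) give $x^+\le x_*$. Lemma 2 gives $1/y^+\le17\bar\eta\le1/Y$.

By induction, it remains to treat a maximal sequence of regular steps that starts with $y\ge Y$ and $x\le x_*$. The overlap decreases while $y\ge Y/2$. By Lemma 2, the steps taken before $y$ first drops below $Y/2$ satisfy $\sum\eta\ge Y$. At that time, (8) gives
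$$x\le x_*e^{-\gamma^2Y^2/6}\le x_*e^{-K}.$$
For the rest of the sequence, (7) and $0\le F\le1$ inductively give $x\le x_*$. $\square$

*Proof of Theorem 1.* Until $y$ first reaches $Y$, all steps are regular. Up to and including that time, (7) inductively gives $x_t\le e^Kx_0\le\sigma/2$. Lemma 4 covers all later times. The probability estimate follows from the spherical cap bound $\mathbb P(x_0>z)\le2e^{-dz^2/2}$ [12]. $\square$

## B Proof of Theorem 2

We first give a criterion for success.

**Lemma 5** (Capture). *In the setting of Appendix A, suppose that $\rho\le\sqrt\gamma/10$ and $\sum_t\alpha_t=\infty$. If $x_t\ge4\rho$ at some time, then the run succeeds.*

*Proof.* Suppose that $x\ge4\rho$ and $m\ge\rho^2$. By (1), $ym\le1/4$ and $(1-\cos\rho)h\le m/2$. Hence $r\ge m(\cos2\rho-3/8)\ge m/2$. Also $\|G\|^2\le(s+\sigma)^2\le4m$, so
$$(x^+)^2\ge x^2\,\frac{1+\eta m}{1+4\eta^2m}\ge x^2\Big(1+\frac{\eta m}2\Big).$$
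Thus $m<\rho^2$ must eventually occur.

At any such time, $\sqrt{1-x^2}\le\rho/\sqrt\gamma$ and the step has length at most $2\eta\rho\le\rho$. Hence $1-(x^+)^2\le4\rho^2/\gamma$, which implies $x^+\ge4\rho$. All other steps increase $x$, so this bound persists. $\square$

**Conventions for Appendices B and C.** Along any subsequence on which $\rho$ is bounded below, the failure claims follow from Theorem 1. We may therefore assume $\rho\to0$. Since $\sqrt d\,x_0$ converges in law to the absolute value of a standard normal variable, we may restrict to the event
$$\big|\log x_0+\tfrac12\log d\big|\le\log\log d.\tag{9}$$
All error terms below are uniform in $t$ and over the starting points under consideration.

Whenever $y\le Y$, condition (C-3) gives $\eta(1+y)=o(1)$, and so $\eta\max_{[0,1]}|q|=o(1)$. By (3),
$$\log(x^+/x)=\eta\big(m-ym^2+o(1+y)\big).\tag{10}$$

Let $S_t=\sum_{j<t}\eta_j$. The *bulk measure* $\nu_t$ puts mass $w_t(i)^2/(1-x_t^2)$ at $\lambda_i$ for each $i\ge2$. Its mean $\bar m$ and variance $V$ satisfy
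$$m=(1-x^2)\bar m,\qquad s^2=(1-x^2)(V+x^2\bar m^2).\tag{11}$$

### B.1 Failure on Every Matrix

**Lemma 6** (Sharp amplification bound). *Let $\tau\le\infty$ be the first time at which $y\ge Y$ or $x>\sigma/2$. For all finite $n\le\tau$,*
$$\log(x_n/x_0)\le\big(\kappa^*/2+o(1)\big)\rho^{-2}.$$

*Proof.* Assume $n\ge1$. Before time $\tau$, Lemma 2 gives
$$F-F^+\ge(2-o(1))\,\eta\|G\|^2.\tag{12}$$
In particular, $\prod_{t<\tau}N_t\le e^{\bar\eta}\le2$. Up to time $\tau$ we have $x\le\sigma$ and $F=m+O(\rho)\ge\gamma-o(1)$.

Fix $\delta\in(0,\gamma/100)$. Split $\{0,\dots,n\}$ into at most $1+1/\delta$ consecutive blocks on which $\lfloor F/\delta\rfloor$ is constant. For large $d$, each block has a number $M\in[\gamma/2,1]$ such that $M\le m\le M+3\delta$ throughout the block.

*Step 1: low coordinates grow along with the overlap.* Let $0\le\lambda\le M-6\delta$ and $\omega=1-\lambda/M\in[6\delta,1]$. The quadratic $q$ has leading coefficient $y$, with $q(0)=-r$ and $q(m)\le0$. Hence
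$$-q(\lambda)\ge\Big(1-\frac\lambda m\Big)r+y\lambda(m-\lambda)\ge\omega r+\lambda\,\frac{m-M}{mM}\,r+6\delta y\lambda.$$
By (3), $r\ge-ym(m+\rho^2/2)\ge-2ymM$. The last two terms therefore have a nonnegative sum, and
$$1-\eta q(\lambda)\ge1+\omega\eta r\ge(1+\eta r)^\omega.$$
Let $t'$ be the last time of the block. For $t$ in the block and $\lambda=\lambda_i\le M-6\delta$, multiplying over the steps gives
$$|w_{t'}(i)|\ge\tfrac12|w_t(i)|\,(x_{t'}/x_t)^{\omega}.$$
Call $t$ *early* if $x_{t'}/x_t\ge\rho^{-1/\delta}$. Since $\|w_{t'}\|=1$, every early time satisfies
$$\sum_{\lambda_i\le M-6\delta}w_t(i)^2\le4\rho^{12}.$$

*Step 2: growth at early times.* Suppose that $t$ is early and $r>0$. By Lemma 3, $s>\sigma m$ and $y\le2/\gamma$. In particular, $u(i)^2\le w(i)^2/\sigma^2$ whenever $\lambda_i\le m$. Thus
$$h=\sum_i(\lambda_i-m)u(i)^2\ge-9\delta-4\rho^{12}/\sigma^2\ge-10\delta.$$
It follows that $\|G\|\ge a\ge(1-21\delta/\gamma)s$. By (3) and $\max_{z\ge0}z^2(1-z)=4/27$,
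$$\frac r{s^2}\le\frac{(ym)^2(1-ym\cos\rho)}{m\sigma^2}+y\le\frac{4+o(1)}{27\rho^2F}.$$
Together with (12) and $(F-F^+)/F\le\log(F/F^+)$, this gives
$$\log\frac{x^+}x\le\eta r\le\frac{2+o(1)}{27\rho^2(1-21\delta/\gamma)^2}\,\log\frac F{F^+}.\tag{13}$$
When $r\le0$, (13) holds trivially.

*Step 3: summation.* In each block, sum (13) up to the first time that is not early. The rest of the block adds at most $\delta^{-1}\log(1/\rho)$ to $\log x$. Each step between blocks adds at most $1$. Since $F$ is non-increasing and $F_0/F_n\le1/\gamma+o(1)$,
$$\rho^2\log\frac{x_n}{x_0}\le\frac{2\log(1/\gamma)}{27(1-21\delta/\gamma)^2}+o(1).$$
Letting $\delta\downarrow0$ proves the lemma. $\square$

*Proof of Theorem 2(a).* By (9) and Lemma 6, there is a $c>0$ such that $x_n\le e^{-c/\rho^2}\le\sigma/2$ for all $n\le\tau$. So either $\tau=\infty$, or $y_\tau\ge Y$ and Lemma 4 applies. In both cases the run fails. $\square$

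### B.2 A Spectrum That Attains the Bound

*Proof of Theorem 2(b).*

*Step 1: construction.* Put $\xi=e^{-27\kappa/4}\in(\gamma,1)$ and choose $p\in(\gamma/\xi,1)$. Define
$$U(\lambda)=\frac4{27}\Big(\log\frac p\lambda-\frac\lambda p+\frac{\lambda^2}{p^2}\Big),\qquad\text{so that}\qquad U''(\lambda)=\frac4{27\lambda^2}+\frac8{27p^2}.$$
Then $U(p)=U'(p)=0$ and $U(\xi p)=\kappa-\frac4{27}\xi(1-\xi)<\kappa$. Choose $\delta>0$ such that $J=[\xi p-3\delta,\,p+3\delta]\subset(\gamma,1)$ and $\max_JU<\kappa$.

The nonzero eigenvalues of $A$ are the points of $J\cap\rho^2\mathbb Z$. Their multiplicities sum to $d-1$ and are proportional, up to rounding, to $e^{-U(\lambda)/\rho^2}$. There are $O(\log d)$ such points, and each multiplicity is at least $d^c$ for some $c>0$.

Represent $w_0$ as a normalized Gaussian vector. Chebyshev's inequality and a union bound show that, w.h.p. and uniformly on the grid,
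$$\nu_0(\{\lambda\})\propto(1+o(1))\,e^{-U(\lambda)/\rho^2}.$$
In particular, $m_0=p+o(1)$.

*Step 2: the bulk stays nearly Gaussian.* Let $b_t=4\rho^2\sum_{j<t}\eta_jy_j$. Consider the times before the run first leaves the region
$$x<4\rho,\qquad \xi p-2\delta\le m\le p+2\delta,\qquad b\le\gamma^{-2}.$$
We show by induction that at these times
$$V=\frac{(1+o(1))\rho^2}{U''(m)+b},\qquad\int|\lambda-\bar m|^3\,d\nu_t=O(\rho^3),\qquad\frac15\le y\le\frac2\gamma.\tag{14}$$

By Lemma 1, $\nu_t(\{\lambda\})\propto(1+o(1))e^{-U_t(\lambda)/\rho^2}$, where
$$U_t=U-2\rho^2\sum_{j<t}\log(1-\eta_jq_j).$$
The bounds on the earlier $y_j$ give $(-\log(1-\eta_jq_j))''=(2+o(1))\eta_jy_j$. Hence $U_t''=U''+b_t+o(1)$ on $J$, and this lies between two positive constants.

Let $\lambda_*$ minimize $U_t$ on $J$. By strong convexity, on each side of $\lambda_*$ the weight $e^{-U_t/\rho^2}$ is a Gaussian weight of width $O(\rho)$ times a factor that decreases away from $\lambda_*$. So $|\bar m-\lambda_*|=O(\rho)$, and $\lambda_*$ is at distance at least $\delta/2$ from the ends of $J$. Consequently,
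$$\rho^{-2}\big(U_t(\lambda_*+\rho z)-U_t(\lambda_*)\big)=\tfrac12\big(U''(m)+b\big)z^2+o(1)$$
locally uniformly in $z$. The left side is also at least a fixed positive multiple of $z^2$.

The grid in $z$ has mesh $\rho$, so convergence of Riemann sums gives the first two claims in (14). The third follows from (11), $x<4\rho$ and $\frac49\le U''+b\le\frac{13}9\gamma^{-2}$. This completes the induction.

*Step 3: the limiting trajectory.* While $x\le\rho^2$, (11) and (14) give
$$y^2=U''(m)+b+o(1),\qquad h=s^{-2}\sum_i(\lambda_i-m)^3w(i)^2=O(\rho).$$
Thus $a=(1+o(1))s$, and (5) yields $m^+-m=-2\eta\rho^2(y^{-2}+o(1))$.

In the time variable $\theta=\rho^2S_t$, the pair $(m,b)$ is therefore an Euler scheme, with $o(1)$ error in the vector field, for
$$\dot m=-\frac2{U''(m)+b},\qquad\dot b=4\sqrt{U''(m)+b},\qquad(m,b)(0)=(p,0).$$
The solution is
$$m(\theta)=\frac p{1+9p\theta/2},\qquad b=\frac8{27}\big(m^{-2}-p^{-2}\big),\qquad U''(m)+b=\frac4{9m^2}.$$
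Define $\theta_1$ by $m(\theta_1)=\xi p-\delta$. Up to $\theta_1$, and while $x\le\rho^2$, the discrete Grönwall inequality keeps the scheme within $o(1)$ of this solution, and hence inside the region.

By (10), $\log(x^+/x)=\eta(m/3+o(1))$. Summing and using (9) gives
$$\rho^2\log x_t=-\frac\kappa2+\frac2{27}\log\frac p{m(\theta)}+o(1).$$
The right side is positive at $\theta_1$. So $x$ exceeds $\rho^2$ by that time.

*Step 4: capture.* Continue from the first time at which $x>\rho^2$ until either $x\ge4\rho$ or $S_t$ has increased by $1/\rho$. By (5) and (14), $m$ and $b$ change by $O(\rho)$ in this period, so (14) remains valid. By (11), $y\le2/(3m)+o(1)$. Then (10) gives $\log(x^+/x)\ge\gamma\eta/4$.

Since $\rho^2e^{\gamma/(4\rho)}>4\rho$ for small $\rho$, the period ends with $x\ge4\rho$. Lemma 5 completes the proof. $\square$

## C Proof of Theorem 3

We view $\nu_t$ as a measure in the variable $z=\lambda-\lambda_2$. Write $w_0$ as a normalized standard Gaussian vector $g$. By Kolmogorov's maximal inequality, w.h.p.
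$$\max_j\Big|\sum_{i=2}^j\big(g(i)^2-1\big)\Big|\le d^{2/3}.$$
We restrict to this event. On it, (C-4) gives, for some $\epsilon_1>0$,
$$\sup_z\big|\nu_0([0,z])-\nu([0,z])\big|\le d^{-\epsilon_1}.\tag{15}$$
In this section, $\tau$ denotes the first time at which $x\ge4\rho$, or $y\ge Y$, or $S_t\ge\log^3d$. It is finite by (C-3).

**Lemma 7** (Shape of the bulk). *For $t\le\tau$,*
$$\bar m_t-\lambda_2=O\big(1/(1+S_t)\big),\qquad y_t=O\big(\rho(1+S_t)\big).$$
*Along any sequence of such times with $d\to\infty$ and $S_t\to\infty$, we have $V_t\sim k/(4S_t^2)$.*

*Proof.* Call $t\le\tau$ *admissible* if all $j<t$ satisfy
$$y_j(\bar m_j-\lambda_2)\le\sqrt\rho,\qquad y_j\le\sqrt\rho\,(1+S_j).\tag{16}$$
For these $j$, we also have $y\rho^2=o(1)$ and $yx^2=o(1)$. Thus (2) gives
$$q(\lambda_2+z)-q(\lambda_2)=z\big[\cos2\rho+y\big(z+2(\lambda_2-m)-(1-\cos\rho)h\big)\big]=(1+o(1))z+yz^2.$$
Since $\eta\max|q|=o(1)$, the mean value theorem gives $d\nu_t\propto e^{-\Phi_t}\,d\nu_0$, where, uniformly in $z$,
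$$\Phi_t(z)=(2+o(1))(S_tz+Q_tz^2),\qquad0\le Q_t:=\sum_{j<t}\eta_jy_j\le\sqrt\rho\,S_t(1+S_t).$$

Take any sequence of admissible times with $d\to\infty$, and pass to a subsequence on which $S_t\to S\in[0,\infty]$.

If $S<\infty$, then $\nu_t$ converges weakly to the normalization of $e^{-2Sz}\nu(dz)$. This limit has positive variance.

If $S=\infty$, consider the image of $S_t^k\nu_0$ under $\zeta=S_tz$. By (15) and $S_t\le1+\log^3d$, its distribution function tends to $c_0\zeta^k$ and is $O(1+\zeta^k)$. Also $\Phi_t(\zeta/S_t)\ge\zeta$, and $\Phi_t(\zeta/S_t)\to2\zeta$ locally uniformly. Hence the moments of $\zeta$ under $\nu_t$ converge to those of the density proportional to $\zeta^{k-1}e^{-2\zeta}$. This Gamma law has mean $k/2$ and variance $k/4$.

As the sequence was arbitrary, both $(1+S_t)(\bar m_t-\lambda_2)$ and $1/((1+S_t)^2V_t)$ are uniformly bounded over admissible times for large $d$. By (11), $y_t=O(\rho(1+S_t))$. For large $d$, these bounds imply (16) at $j=t$. By induction, every $t\le\tau$ is admissible. $\square$

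*Proof of Theorem 3.* For $t<\tau$, Lemma 7 and (11) give
$$y_t\le2\rho S_t/\sqrt k+o(1+\rho S_t).\tag{17}$$
Equality holds if $x_t\le\rho^3$. Indeed, $s\ge\sigma/Y$ is then much larger than $x$, so $s^2\sim V$.

Lemma 7 also gives $m_t=\lambda_2+O(\rho^2+1/(1+S_t))$. Summing (10), we obtain for $t\le\tau$
$$\log\frac{x_t}{x_0}\ge\lambda_2S_t-\frac{\rho(\lambda_2S_t)^2}{\sqrt k}+O\big(\log(2+S_t)\big)+o\big(S_t+\rho S_t^2\big),\tag{18}$$
with equality if $x_j\le\rho^3$ for all $j<t$.

*Success.* Suppose that $\rho\log d\le(1-\epsilon)\sqrt k/2$. Let $n$ be the first time with $\lambda_2S_n\ge\log d$. Up to time $\min\{n,\tau\}$, we have $y=O(1)<Y$ and $S_t<\log^3d$.

If $x_t<4\rho$ for all $t\le n$, then $n<\tau$, and (18) gives
$$\log(x_n/x_0)\ge\big(\tfrac12+\tfrac\epsilon2-o(1)\big)\log d.$$
By (9), this would force $x_n>1$. So the overlap reaches $4\rho$, and Lemma 5 applies.

*Failure.* Suppose that $\rho\log d\ge(1+\epsilon)\sqrt k/2$, and put $\theta=\rho\lambda_2S_t$. As long as equality holds in (18),
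$$\rho\log(x_t/x_0)=\theta-\theta^2/\sqrt k+o(1+\theta^2)\le\sqrt k/4+o(1).$$
By (9), $x_t\le d^{-c}\le\rho^3$ for some $c>0$. By induction, this holds for all $t\le\tau$.

If $S_\tau\ge\log^3d$, equality in (17) would make $y_{\tau-1}$ at least of order $\log^2d$. This contradicts $y_{\tau-1}<Y=O(\log d)$. Hence $y_\tau\ge Y$, and Lemma 4 shows that the run fails. $\square$

## D Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The update is $w^+\propto(I+\alpha\psi(\Sigma))w$, where $\psi(z)=z-\rho z^2/\|\Sigma w\|$. If $w^{\mathsf T}\Sigma w\ge4\rho$, then $\|\Sigma w\|\ge4\rho$. In that case $\psi'\ge1/2$ and $0\le\psi\le1$ on $[0,1]$.

Reweighting a probability measure by an increasing function cannot lower its mean. So $w^{\mathsf T}\Sigma w\ge4\rho$ persists. For $i\ge2$, the ratio $|w(i)/w(1)|$ is multiplied at each step by
$$\frac{1+\alpha\psi(1-\lambda_i)}{1+\alpha\psi(1)}\le1-\frac{\alpha\gamma}4.$$
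Multiplying over the steps and summing the squares over $i$ proves the claim. $\square$

*Proof of Proposition 2.* If $\rho\sqrt d\to0$, then $x_0\ge4\rho$ w.h.p., and Lemma 5 applies.

If $\rho\sqrt d\to\infty$, then $x_0\le\sigma/2$ w.h.p. For the stated matrix, $m=\gamma(1-x^2)$ and $s=\gamma x\sqrt{1-x^2}$. Whenever $0<x\le\sigma/2$, we thus have $ym\ge1$ and $s\le\sigma$. Lemma 3 and (4) give $x^+\le\max\{x,2\bar\eta\sigma\}\le\sigma/2$. By induction, the run fails. $\square$
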